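# Switched Tracking of $O(\varepsilon^{-n/3})$ Locally Optimal Demonstrations Matches the Demonstrator within $\varepsilon$ for Control-Affine Systems with Input Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback controller can be assembled from stored trajectories of an optimizer, each equipped with a linear tracking law. We study how many such demonstrations are needed. The setting is a control-affine system of dimension $n$ with box input bounds, a finite horizon, a diagonal quadratic input cost, $C^3$ data, and no state or terminal constraints. The demonstrator may return arbitrary local minimizers within a bounded region. We need neither continuity of the demonstrator, nor second-order sufficient conditions, nor regularity of the active input bounds.

We construct tracking gains and a quadratic assignment rule for which counterexample-guided synthesis stops after $O(\varepsilon^{-n/3})$ counterexamples. The resulting controller exceeds the cost of the demonstrator by at most $\varepsilon$ from every initial state. If the first demonstration is selected by simulated cost, $O(\varepsilon^{-n/4})$ demonstrations give mean excess $\varepsilon$. Over problems with bounded third derivatives, the first bound is optimal among deterministic algorithms that see the problem only along trajectories. The second is optimal up to logarithms among controllers that use unclipped affine laws with a fixed dwell time.

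## 1 Introduction

In this paper, we bound the number of demonstrations from which a feedback controller can reproduce the performance of a trajectory optimizer. We work in the framework of Fejlek and Ratschan [1]. A demonstrator supplies trajectories offline, and the controller tracks these trajectories and switches between them. A synthesis loop adds a demonstration whenever it finds a state from which the controller fails.

Fejlek and Ratschan show that the cost of such a controller approaches the cost of the demonstrator as the demonstrations become dense. Their result has no rate, and it assumes that the demonstrator is continuous and consistent. Optimizers for nonconvex problems usually lack these properties. Their output jumps between local minima, its sensitivity is unbounded near conjugate points, and it has kinks where input bounds become active.

We prove that none of this prevents fast convergence, provided that the tracking gains are chosen suitably. For the control-affine problems of Section 2 and any bounded, locally optimal demonstrator, $N$ demonstrations give a worst-case excess cost of $O(N^{-3/n})$. Online, the controller only compares quadratic functions and evaluates a clipped affine law. If it selects the first demonstration by simulation, its mean excess is $O(N^{-4/n})$.

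We also prove lower bounds with the same exponents. In the worst case over problems with bounded third derivatives, no deterministic algorithm that learns along trajectories does better, whatever controller it outputs. For known problems we obtain both exponents, up to logarithms, for natural classes of unclipped affine tracking controllers.

Section 2 formulates the problem and reviews earlier work. Section 3 outlines the approach, and Section 4 develops the controller, the algorithm and the upper bounds. Section 5 contains the lower bounds, and Section 6 concludes. All proofs are in the appendix.

## 2 Problem Statement and Related Work

We consider the system
$$\dot x=F(t,x,u)=f(t,x)+B(t,x)u,\qquad x\in\mathbb R^n,\quad u\in U=\prod_{k=1}^m[u_k^-,u_k^+],\tag{1}$$
with the cost
$$J=\int_0^T\Big(\ell(t,x)+h(t,x)^Tu+\tfrac12|u|^2\Big)\,dt+g(x(T)).\tag{2}$$
Any constant positive diagonal input weight reduces to this form by scaling. Let $I\subset\mathbb R^n$ be the set of initial states. We make two assumptions.

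**(I)** The functions $f,B,\ell,h,g$ and their derivatives in $x$ up to order three are continuous.

**(II)** For each $x_0\in I$, the demonstrator returns a trajectory from $x_0$ that stays in a fixed ball $X$. Its input is a local minimizer of (2), in the $L^\infty$ norm, among inputs with values in $U$.

We call these trajectories *demonstrations*. The *excess* of a controller at $x_0$ is its cost from $x_0$ minus the cost of the demonstration from $x_0$. Our goal is a small excess from few stored demonstrations.

In the upper bounds, constants $C$ and $O(\cdot)$ depend only on $n,m,T,U,X$ and on bounds for the functions in (I) on the unit neighbourhood of $X$. As in [1], the search for counterexamples is a separate task, and we do not count its effort.

We now relate the contribution to earlier work. Libraries of trajectories with linear feedback underlie LQR-trees [2, 3] and switched tracking [1], whose guarantees are qualitative. Atkeson and Stephens [4] combine such libraries with local quadratic models of the cost.

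Quantitative results for lookup methods rest on Lipschitz estimates [5, 6, 7]. They cover the state or parameter space at a resolution proportional to the tolerance, which takes on the order of $\varepsilon^{-n}$ samples. Their settings differ from ours: they need less smoothness, and allow general constraints or infinite horizons. For max-plus approximation of value functions by quadratics with a common Hessian, the error is of order $N^{-2/n}$ in general [8].

Sensitivity-based and kernel-based approximations of model predictive control can be more accurate. They rely on regular KKT points [9], on a smooth control law [10], or on the structure of quadratic programs [11]. Our assumptions concern the problem data and local optimality only.

Several of our ingredients are classical:

- Our gain modifies the neighbouring-extremal gain [12], whose input-limited version appears in differential dynamic programming [13].
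- Regularizing a Hessian in proportion to the step length is the idea of cubic regularization [14].
- Parametrizing extremals by their end points is the method of characteristics [15].
- Lemma 4 constructs a control function in the sense of delta-convex mappings [16].
- Lemma 5 is a version of known counting arguments from convex approximation [17, 18]. We prove it using Caffarelli's centred sections [19].
- The lower bounds use standard bump constructions and Warren's theorem [20, 21].

## 3 Generic Algorithm

The outer loop is that of [1].

> **Algorithm 1 (generic synthesis).** Start with an empty set $\mathcal T$ of demonstrations. Construct a controller from $\mathcal T$. If there is a *counterexample*, that is, a state in $I$ where the controller is undefined or has excess above $\varepsilon$, add its demonstration to $\mathcal T$ and repeat.

The usual analysis compares demonstrations by their initial states. This works poorly for optimizers. For $\dot x=u$, $T=1$, $\ell=h=0$ and $g(x)=x^4/4-x^2/2$, the optimal trajectory from a small $x_0$ ends at $x_0^{1/3}$. For $g(x)=x^4/4-x^2$, its end point jumps at $x_0=0$.

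We compare demonstrations by their *end points* instead. The end point determines the whole demonstration in a Lipschitz way.

Two obstacles remain. First, the gain that reproduces neighbouring demonstrations is unbounded near conjugate points. Second, a large gain amplifies the errors caused by clipping the input. We handle both with one regularization matrix, whose shape is adapted to the nearby input bounds. Each demonstration then represents an ellipsoid of end points. These ellipsoids can be very thin, so we also have to show that thin ones are rare.

## 4 Algorithm with Regularized Tracking

### 4.1 The Demonstrator

Let $H=\ell+h^Tu+\frac12|u|^2+p^TF$ and $\psi(t,x,p)=-h-B^Tp$, so that $H_u=u-\psi$. Let $\operatorname{sat}$ be the projection onto $U$. By the first-order optimality conditions, every demonstration has a bounded costate $p$ with
$$\dot x=F,\qquad \dot p=-H_x,\qquad u=\operatorname{sat}\psi,\qquad p(T)=\nabla g(x(T)).\tag{3}$$

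For $z=(x,p)$, this system has the form $\dot z=a_0(t,z)+\sum_k a_k(t,z)u_k$. We multiply $a_0,\dots,a_m$, $\psi$ and $\nabla g$ by cutoff functions that equal one near all demonstrations. They are then bounded, with bounded first and second derivatives. For every $\xi\in\mathbb R^n$, the resulting system has a solution $z^\xi$ with $x(T)=\xi$, and this solution is uniformly Lipschitz in $\xi$. Each demonstration equals $z^\xi$ for its end point $\xi$.

Fix a demonstration $(\tilde x,\tilde u)$ with costate $\tilde p$ and end point $\xi$. We evaluate $\tilde\psi=\psi$, $A=F_x$, $B$, $H_{xx}$, $\psi_x$ and $\nabla^2g$ along it.

Let $\mu_k(t)$ be the distance of $\tilde\psi_k(t)$ from $\{u_k^-,u_k^+\}$. Let $D(t)$ be the diagonal matrix with entry $1$ where $u_k^-<\tilde\psi_k(t)<u_k^+$, and $0$ elsewhere. For all $d\in\mathbb R^m$,
$$\big|\big(\operatorname{sat}(\tilde\psi+d)-\tilde u-Dd\big)_k\big|\le(|d_k|-\mu_k)_+ .\tag{4}$$
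We therefore measure the clipping error of a function $d(\cdot)$ by the convex functional
$$\kappa(d)=\sum_k\int_0^T\big(|d_k(t)|-\mu_k(t)\big)_+\,dt .$$

The formal linearization of (3) is
$$\delta\dot x=A\,\delta x+BD\,\delta\psi,\qquad \delta\dot p=-H_{xx}\delta x-A^T\delta p+\psi_x^TD\,\delta\psi,\qquad \delta\psi=\psi_x\delta x-B^T\delta p.\tag{5}$$
Its Riccati equation may blow up at a conjugate point, so we shift the terminal condition:
$$-\dot S=A^TS+SA+H_{xx}-K^TDK,\qquad K=\psi_x-B^TS,\qquad S(T)=\nabla^2g+I_n .\tag{6}$$
Define $\Psi$ by $\dot\Psi=(A+BDK)\Psi$ and $\Psi(T)=I_n$, and put
$$b=\Psi^{-1}B,\qquad W(t)=I_n-\int_t^TbDb^T\,ds,\qquad L=K\Psi W+b^T .$$

**Lemma 1.** *The solution $S$ of (6) exists on $[0,T]$, and $S,\Psi,\Psi^{-1}$ are $O(1)$. Moreover, $0\le W(0)\le W(t)\le I_n$. The solution of (5) with $\delta x(T)=w$ and $\delta p(T)=\nabla^2g\,w$ satisfies $\delta x=\Psi Ww$ and $\delta\psi=Lw$.*

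We write $\sigma\in[0,1]$ for the smallest eigenvalue of $W(0)$. It vanishes when the initial state is a conjugate point.

**Lemma 2.** *Let $w\in\mathbb R^n$, and let $\Delta x$ and $\Delta\psi$ be the differences of $x$ and $\psi$ between $z^{\xi+w}$ and $z^\xi$. On $[0,T]$,*
$$|\Delta x-\Psi Ww|+|\Delta\psi-Lw|\le C\big(|w|^2+\min\{\kappa(\Delta\psi),\kappa(Lw)\}\big).$$

### 4.2 Tracking Control

Fix a resolution $\eta\in(0,1]$, and consider the symmetric convex body
$$Z=\{w:\ |w|\le\eta,\ \kappa(Lw)\le\eta^2\}.$$
By Lemma 2, there is a constant $C_0>0$ such that $|\Psi^{-1}\Delta x-Ww|\le C_0\eta^2$ for all $w\in Z$.

Choose $w_1,\dots,w_n\in Z$ that maximize $|\det(w_1,\dots,w_n)|$. Let $\|w\|_Z$ be the Euclidean norm of the coordinates of $w$ in this basis, and let $P=\operatorname{conv}\{\pm w_l\}\subset Z$. By Cramer's rule, points of $Z$ have coordinates in $[-1,1]$. Hence
$$\{\|w\|_Z\le 1/\sqrt n\}\subset P\subset Z\subset\{\|w\|_Z\le\sqrt n\}.\tag{7}$$
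Let $\theta\in(0,1/(4\sqrt n)]$ be a constant, to be fixed in Lemma 3.

**Definition 1.** The *local tolerance* $E$, the *regularization matrix* $\Lambda$ and the *cell* $\mathcal E$ of the demonstration are given by
$$E=\frac{\eta^4}{\sigma+\eta},\qquad w^T\Lambda w=\frac{E}{\theta^2}\|w\|_Z^2,\qquad \mathcal E=\{w:\ w^T\Lambda w\le E\}.$$

Note that $\eta^4/2\le E\le\eta^3$. In the next definition, $Y(t)=(W(t)+\Lambda)^{-1}$, $\Delta x=x-\tilde x(t)$ and $q=\Psi^{-1}\Delta x$. Further, $\tilde J(t)$ is the cost of the demonstration from time $t$ on.

**Definition 2.** The *tracking controller*, the *score* and the *inlet* of the demonstration are
$$u_{\rm track}(x,t)=\operatorname{sat}\big(\tilde\psi+LYq\big),$$
$$V(x,t)=\tilde J(t)+\tilde p^T\Delta x+\tfrac12\Delta x^TS\Delta x-\tfrac12q^TYq,$$
$$\mathcal F(t)=\big\{x:\ q=Ww+C_0\eta^2a\ \text{ for some } w,a \text{ with } w^T\Lambda w/E+|a|^2\le2\big\}.$$

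The score is quadratic in $x$, and the inlet is an ellipsoid. All three objects are computed from derivatives of order at most two along the demonstration. For $\Lambda=0$ one would obtain the neighbouring-extremal gain.

**Lemma 3.** *There are constants $\theta,\eta_0,C_1>0$ such that the following holds for $\eta\le\eta_0$.*

*(a) A trajectory of $u_{\rm track}$ that starts in $\mathcal F(\tau)$ at time $\tau$ stays within $O(\eta)$ of $(\tilde x,\tilde u)$. At each $t\in[\tau,T]$, its remaining cost differs from $V(x(t),t)$ by at most $C_1\eta^3$.*

*(b) Suppose that the demonstration from $x_0\in I$ ends in $\xi+\mathcal E$. Then $x_0\in\mathcal F(0)$, and the excess of $u_{\rm track}$ at $x_0$ is at most $CE$.*

### 4.3 Switching Control

We mark the objects of the $i$-th stored demonstration with the index $i$.

**Definition 3.** At time $0$, the *switching control law* selects a demonstration of least score among those with $x\in\mathcal F_i(0)$, and tracks it. At finitely many prescribed later instants $t$, it finds a demonstration $j$ of least score among those with $x\in\mathcal F_j(t)$. It switches from the current demonstration $i$ to $j$ if such a $j$ exists and $V_j(x,t)<V_i(x,t)-2C_1\eta^3$. Ties are resolved by the smallest index.

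Our upper bounds do not depend on the number of switching instants, which may be zero.

### 4.4 Controller Synthesis Algorithm

A state $x_0\in I$ is *covered* if its demonstration ends in $\xi_i+\mathcal E_i$ for some stored demonstration $i$.

> **Algorithm 2 (synthesis at resolution $\eta$).**
> 1. Let $\mathcal T=\emptyset$.
> 2. While some $x_0\in I$ is not covered, add its demonstration to $\mathcal T$ and compute the objects of Definitions 1 and 2.
> 3. Return the switching control law based on $\mathcal T$.

### 4.5 Algorithm Properties

If all demonstrations stayed away from the input bounds, each cell would contain a ball of radius proportional to $\eta$. A volume argument would then bound the size of $\mathcal T$. With input bounds, a cell can have width of order $\eta^2$. The next lemma shows that a single convex function controls the clipping errors of all demonstrations. We write
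$$\Delta_w^2\Gamma(\xi)=\Gamma(\xi+w)+\Gamma(\xi-w)-2\Gamma(\xi).$$

**Lemma 4.** *There is a function $\Gamma:\mathbb R^n\to\mathbb R$, with Lipschitz constant $O(1)$ on every fixed ball, such that $\Gamma-\frac12|\cdot|^2$ is convex and*
$$|w|^2+\kappa(Lw)\le\Delta^2_w\Gamma(\xi)$$
*for every demonstration with end point $\xi$ and every $w\in\mathbb R^n$.*

Thus a cell is thin only where $\Gamma$ is strongly curved, and a convex function cannot be strongly curved in many places.

**Lemma 5.** *Let $\Gamma$ be as in Lemma 4, and let $\beta\in(0,1]$ be a constant. Suppose that $\xi_1,\dots,\xi_N\in X$ satisfy $\Delta^2_w\Gamma(\xi_i)>\eta^2$ for $w=(\xi_j-\xi_i)/\beta$ whenever $i<j$. Then $N=O(\eta^{-n})$.*

We can now state the main result.

**Proposition 1.** *Assume (I) and (II) for the problem (1), (2), and let $\eta\le\eta_0$.*

*(a) Algorithm 2 stops after storing at most $C\eta^{-n}$ demonstrations, however the uncovered states are chosen.*

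*(b) At every stage of the algorithm and from every covered state, the switching control law is defined and has excess at most $C\eta^3$. It ends within $C\eta$ of the end point of a stored demonstration. At termination, this holds on all of $I$.*

*(c) Suppose that the selection at time $0$ uses the simulated cost of each $u_{{\rm track},i}$ in place of its score. At termination, the excess on $I$ is then bounded by a nonnegative function whose integral over $\mathbb R^n$ is at most $C\eta^4$.*

**Corollary 1.** *Assume (I) and (II), and let $\varepsilon>0$ be small. Algorithm 1, with the control law of Definition 3 and $\eta=(\varepsilon/C)^{1/3}$, encounters at most $O(\varepsilon^{-n/3})$ counterexamples.*

If $I$ has positive volume, part (c) gives mean excess $\varepsilon$ from $O(\varepsilon^{-n/4})$ demonstrations, with a constant that also depends on this volume. If the demonstrator is globally optimal, the excess is the suboptimality. If all demonstrations end in a goal set at distance more than $C\eta$ from its complement, the controller reaches that set as well.

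## 5 Lower Bounds

All lower bounds use $\dot x=u$, $U=[-1,1]^n$, $T=1$ and a globally optimal demonstrator.

For the first two, let $I=[0,\frac12]^n$ and $\ell=h=0$. For each small $\varepsilon$, Appendix G constructs a finite family $\mathcal G_\varepsilon$ of smooth terminal costs. These satisfy (I) and (II) with bounds independent of $\varepsilon$.

We first consider algorithms that learn the cost in *rounds*. Each round reveals one trajectory, together with all derivatives of the data along it, including those of $g$ at its end point. The algorithm may choose the trajectory, or request the demonstration from a chosen state. It may also submit a controller and receive the demonstration from some counterexample. Controllers are arbitrary deterministic control laws with no further access to the cost. The algorithm of Corollary 1 is of this kind.

**Proposition 2.** *Every deterministic algorithm of this kind that achieves excess at most $\varepsilon$ on $I$ for all $g\in\mathcal G_\varepsilon$ needs at least $c\,\varepsilon^{-n/3}$ rounds in the worst case. Here $c>0$ depends only on $n$.*

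Next we allow full knowledge of the problem and unlimited offline computation, and restrict the form of the controller.

**Definition 4.** Fix an integer $k$. A *quadratically assigned controller of size $N$* consists of $N$ time-varying affine feedback laws without clipping. It selects among them at no more than $k$ instants. At each instant, every law carries at most $k$ quadratic polynomials of the state. A procedure that is fixed independently of the problem selects the next law. It sees only the current index and the signs of these polynomials and of their pairwise differences.

This class includes nearest-neighbour assignment, assignment by LQR cost-to-go [1], and assignment by ellipsoidal funnels [3].

**Proposition 3.** *Fix $k$ and the selection procedure. For every small $\varepsilon$ there is a $g\in\mathcal G_\varepsilon$ such that every quadratically assigned controller with excess at most $\varepsilon$ on $I$ has size*
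$$N\ge c\,\varepsilon^{-n/3}/\log(1/\varepsilon),$$
*where $c>0$ depends only on $n$ and $k$.*

For the mean excess, one polynomial problem suffices, and the assignment rule may be arbitrary.

**Proposition 4.** *Let $I=[0,\frac13]^n$, $J=\frac12\int_0^1\sum_k(u_k-x_k^2)^2\,dt$ and $\tau\in(0,1]$. Suppose that a controller applies one of $N$ unclipped time-varying affine laws throughout $[0,\tau]$, chosen in any way from the initial state. If its mean excess on $I$ is at most $\varepsilon$, and $\varepsilon$ is small, then*
$$N\ge c\,\varepsilon^{-n/4}/\log^n(1/\varepsilon),$$
*where $c>0$ depends only on $n$ and $\tau$.*

In all these problems the demonstrations stay away from the input bounds, so our tracking controllers never clip for small $\eta$. With fixed switching instants, the controllers of Proposition 1(b) and 1(c) therefore belong to the classes of Propositions 3 and 4, respectively.

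## 6 Conclusion

For control-affine problems with box input bounds and $C^3$ data, regularized linear tracking reproduces any bounded, locally optimal demonstrator within $\varepsilon$ after $O(\varepsilon^{-n/3})$ counterexamples. Over this class, no deterministic algorithm that learns along trajectories needs asymptotically fewer. With selection by simulation, the exponent for the mean excess is $n/4$.

The results have limits. They do not cover state or terminal constraints, and the constants may grow rapidly with $T$ and $n$. We have not proved the mean bound for selection by scores. Propositions 3 and 4 do not cover laws that exploit clipping. Finally, the hard problems of Propositions 2 and 3 depend on $\varepsilon$ and have uniformly bounded derivatives only up to order three. For smoother problems, the best worst-case exponent remains open.

## Appendix A. Proof of Lemma 1

For a pair of functions $(\delta x,\delta u)$, let
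$$Q_\tau(\delta x,\delta u)=\int_\tau^T\big(\delta x^TH_{xx}\delta x-2\,\delta u^T\psi_x\delta x+|\delta u|^2\big)dt+\delta x(T)^T\nabla^2g\,\delta x(T).$$
We call the pair a *linear trajectory* if $\delta\dot x=A\delta x+B\delta u$ and $\delta u=D\delta u$.

**1. The second variation.** Let $(\tilde x+\Delta x,\tilde u+\Delta u)$ be a nearby trajectory of (1), with remaining cost $J(\tau)$. Write the running cost as $H(t,x,u,\tilde p)-\tilde p^T\dot x$, integrate by parts, and apply Taylor's theorem. This gives
$$J(\tau)-\tilde J(\tau)=\tilde p(\tau)^T\Delta x(\tau)+\int_\tau^T(\tilde u-\tilde\psi)^T\Delta u\,dt+\tfrac12Q_\tau(\Delta x,\Delta u)+O\big(\sup(|\Delta x|+|\Delta u|)^3\big).\tag{8}$$

Take a bounded $\delta u=D\delta u$ whose $k$-th component vanishes where $\mu_k$ is below some positive threshold. Small multiples of it are admissible perturbations, and the integral in (8) vanishes for them. Local optimality and density in $L^2$ now show that
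$$Q_0\ge0\quad\text{on linear trajectories with }\delta x(0)=0.\tag{9}$$

**2. Existence of $S$.** Solve (5) with $\delta x(T)=a$ and $\delta p(T)=(\nabla^2g+I_n)a$, and let $\delta u=D\delta\psi$. The solution is $O(|a|)$. By (5), the derivative of $\delta p^T\delta x$ is minus the integrand of $Q$. Therefore
$$Q_\tau(\delta x,\delta u)=\delta p(\tau)^T\delta x(\tau)-|a|^2 .$$

Consider the linear trajectory that is zero up to time $\tau$ and uses the same input afterwards. On $[\tau,T]$, its state differs from $\delta x$ by $O(|\delta x(\tau)|)$. Applying (9) to it gives $|a|^2\le C|a|\,|\delta x(\tau)|$.

Thus the matrix $\Psi(\tau):a\mapsto\delta x(\tau)$ has a bounded inverse. The relation $\delta p=S\delta x$ defines a bounded matrix $S$. Substitution into (5) yields (6) and the stated equation for $\Psi$.

**3. Solutions of (5).** For any solution, let $\pi=\delta p-S\delta x$. Then (5) and (6) give
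$$\dot\pi=-(A+BDK)^T\pi,\qquad \delta\psi=K\delta x-B^T\pi .$$
The terminal data of the lemma give $\pi(T)=-w$, so $\pi=-\Psi^{-T}w$. Hence $q=\Psi^{-1}\delta x$ satisfies $\dot q=bDb^Tw$ and $q(T)=w$. It follows that $q=Ww$ and $\delta\psi=Lw$.

**4. Completing squares.** For a linear trajectory, let $q=\Psi^{-1}\delta x$ and $v=\delta u-DK\delta x$. Then $\dot q=bv$, and differentiating $\delta x^TS\delta x$ gives
$$Q_\tau=(\delta x^TS\delta x)(\tau)+\int_\tau^T|v|^2dt-|q(T)|^2 .$$
For $\delta x(0)=0$ and $v=Db^Ta$, we obtain $Q_0=a^T(I_n-W(0))W(0)a$. By (9), $W(0)$ has no negative eigenvalue. Since $\dot W=bDb^T\ge0$ and $W(T)=I_n$, the lemma follows. $\square$

We record one more identity. We have $\dot Y=-YbDb^TY$. Define the *defect* of a linear trajectory by $\omega=\delta u-DK\delta x-Db^TYq$. Then $\frac{d}{dt}q^TYq=|v|^2-|\omega|^2$, and so
$$Q_\tau=\big(\delta x^TS\delta x-q^TYq\big)(\tau)+\int_\tau^T|\omega|^2dt-q(T)^T\big(I_n-Y(T)\big)q(T).\tag{10}$$
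The matrix $I_n-Y(T)=\Lambda(I_n+\Lambda)^{-1}$ is positive semidefinite, and it is bounded above by both $I_n$ and $\Lambda$.

## Appendix B. Proof of Lemma 2

Let $e$ be $z^{\xi+w}-z^\xi$ minus the solution of (5) from Lemma 1. Let $\rho=\operatorname{sat}(\tilde\psi+\Delta\psi)-\tilde u-D\Delta\psi$. Since $z^{\xi+w}-z^\xi=O(|w|)$, Taylor's theorem gives
$$|e(T)|\le C|w|^2,\qquad|\dot e|\le C(|e|+|w|^2+|\rho|),\qquad|\Delta\psi-Lw|\le C(|e|+|w|^2).$$
By (4),
$$|\rho_k|\le(|\Delta\psi_k|-\mu_k)_+\le(|(Lw)_k|-\mu_k)_++C(|e|+|w|^2).$$
Applying Gronwall's inequality with each of these two bounds on $\rho$ proves the lemma. $\square$

## Appendix C. Proof of Lemma 3

All constants below are independent of $\theta$. We write $|y|_M=(y^TMy)^{1/2}$ and $\lambda=E/\eta^2$, so that $\eta^2/2\le\lambda\le\eta$.

Since $|w|\le\sqrt n\,\eta\|w\|_Z$ and $\theta\le1/\sqrt n$, we have $\Lambda\ge\lambda I_n$. Also $\sigma+\lambda\ge(\sigma+\eta)/2$. Hence, for all $t$,
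$$\|Y(t)\|\le 2E/\eta^4 .\tag{11}$$

For a constant symmetric matrix $M$, the equation for $\dot Y$ gives
$$\int_0^T\|MYbD\|^2dt\le\operatorname{tr}\,M\big(Y(0)-Y(T)\big)M .$$
Now $Y(0)\le\Lambda^{-1}$ and $\Lambda-\Lambda Y(T)\Lambda=\Lambda(I_n+\Lambda)^{-1}$. We obtain
$$\int_0^T\|YbD\|^2dt\le\frac{2nE}{\eta^4},\qquad\int_0^T\|\Lambda^{1/2}YbD\|^2dt\le n,\qquad\int_0^T\|\Lambda YbD\|^2dt\le n.\tag{12}$$
Further, $Y\Lambda Y\le Y$, $YW^2Y\le Y$ and $\Lambda Y=I_n-WY$. Therefore
$$\|\Lambda^{1/2}Y\|\le\|Y\|^{1/2},\qquad\|\Lambda Y\|\le1+\|Y\|^{1/2}.\tag{13}$$

The proof has three parts. The first bounds the closed-loop trajectory, and the other two estimate its cost.

**1. The closed loop.** Let $y=Yq$ and $r=\Lambda y=q-Wy$. At time $\tau$, we have $q=Ww+e_0$ with $|w|_\Lambda\le\sqrt{2E}$ and $e_0=O(\eta^2)$. We claim that on $[\tau,T]$,
$$y\in\tfrac12P,\qquad|y|_\Lambda+|r|\le C\sqrt E,\qquad|y-w|\le C\lambda .\tag{14}$$

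Initially, $y-w=Y(e_0-\Lambda w)$. By (11) and $\Lambda Y\Lambda\le\Lambda$, this gives $|y-w|_{W+\Lambda}\le C\sqrt E$. Together with $r=e_0+W(w-y)$ and (11), it proves the two inequalities in (14) at time $\tau$.

Consider an interval starting at $\tau$ on which $y\in\frac12P$ and $|r|\le\eta$. There, $\Delta x$ and $\Delta u$ are $O(\eta)$. Write $\Delta u=DLy+\rho$. By (4) and convexity,
$$|\rho_k|\le\sum_l\big(|(Lw_l)_k|-\mu_k\big)_+ ,$$
so $\int|\rho|\,dt\le n\eta^2$. The dynamics now give
$$\dot q=b(\Delta u-DK\Psi q)+O(\eta^2)=\dot Wy-bDK\Psi r+\nu,\qquad\int|\nu|\,dt\le C\eta^2 .$$
Since $q=(W+\Lambda)y$, this is equivalent to
$$\dot y=Y\nu-YbD\,K\Psi r .\tag{15}$$

Multiply (15) by $\Lambda$. By (11) and (13), $\int|\Lambda Y\nu|\,dt\le C\sqrt E$. The last bound in (12) and Gronwall's inequality then give $|r|\le C\sqrt E$. Multiplying (15) by $\Lambda^{1/2}$ and integrating gives $|y|_\Lambda\le C\sqrt E$ in the same way. Integrating (15) itself gives
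$$|y-w|\le C\lambda+C\frac{E}{\eta^4}\,\eta^2+C\frac{\sqrt E}{\eta^2}\sqrt E\le C\lambda .$$

In particular, $\|y\|_Z\le C\theta$ and $|r|\le C\eta^{3/2}$. Fix $\theta$ so small that the first bound implies $y\in\frac14P$, using (7). Fix $\eta_0$ so small that the second implies $|r|\le\eta/2$ and that $|\Delta x|\le1$. By continuity, the interval extends to $T$. This proves (14) and the first claim of (a).

**2. The score.** Fix $t\ge\tau$. Let $(\delta x,\delta u)$ be the linear trajectory on $[t,T]$ with $\delta u=DLy$ and $\delta x(t)=\Delta x(t)$. Then $\Delta x=\delta x+O(\eta^2)$, and $\Delta u-\delta u=\rho$ has $L^1$ norm $O(\eta^2)$. Hence
$$Q_t(\Delta x,\Delta u)=Q_t(\delta x,\delta u)+O(\eta^3).$$

The integral in (8) equals $\int(\tilde u-\tilde\psi)^T\rho$. Where $\rho_k\ne0$, we have $|\tilde u_k-\tilde\psi_k|\le\mu_k<|(Ly)_k|=O(\eta)$. So this integral is $O(\eta^3)$ as well.

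The defect of $(\delta x,\delta u)$ is
$$\omega=-DK\Psi r+O(\eta^2)+Db^TY\,O(\eta^2).$$
By (12) and (14), $\int|\omega|^2\le CE$. At time $T$, we have $\delta x=y+r+O(\eta^2)$, so the last term of (10) is $O(E)$ by (14). Since $E\le\eta^3$, inserting (10) into (8) completes the proof of (a).

**3. The excess.** Let $(x',u')$ be the demonstration from $x_0$. It ends at $\xi+w$ with $w\in\mathcal E\subset\frac12P$. By Lemma 2,
$$x'-\tilde x=\Psi Ww+O(\eta^2),\qquad\psi'-\tilde\psi=Lw+O(\eta^2).$$
By the choice of $C_0$, we have $x_0\in\mathcal F(0)$. Parts 1 and 2 thus apply to the tracking trajectory $(x,u)$ from $x_0$, with this $w$ and $t=\tau=0$.

Let $(\delta x',\delta u')$ be the linear trajectory with $\delta u'=DLw$ and $\delta x'(0)=\delta x(0)$. By Lemma 1, $\delta x'=\Psi Ww+O(\eta^2)$. Its defect is therefore
$$\omega'=Db^TY\Lambda w+O(\eta^2)+Db^TY\,O(\eta^2),$$
and (12) gives $\int|\omega'|^2\le CE$. The difference of the two linear trajectories starts at zero. By (10),
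$$Q_0(\delta x-\delta x',\delta u-\delta u')\le\int_0^T|\omega-\omega'|^2dt\le CE.\tag{16}$$

It remains to pass to the nonlinear problem. Put $\chi=x-x'$, $e=u-u'$ and
$$d=\tilde\psi+Ly-\psi'=L(y-w)+O(\eta^2).$$
By (14), $d=O(\lambda)$. Hence $e=O(\lambda)$, and $\chi=O(\lambda)$ by Gronwall's inequality.

Apply (8) around $(x',u')$. The coefficients of its quadratic form differ from those of $Q_0$ by $O(\eta)$, and $\lambda^3\le\eta\lambda^2\le E$. The excess is therefore
$$\int_0^T(u'-\psi')^Te\,dt+\tfrac12Q_0(\chi,e)+O(E).\tag{17}$$

Let $\alpha_k(t)=\frac12\max_l|(Lw_l)_k|+C\eta^2$. For a suitable $C$, this bounds both $|(Ly)_k|$ and $|\psi'_k-\tilde\psi_k|$. Let $R_k=\{t:\mu_k<\alpha_k\}$.

Outside $R_k$, neither input crosses a bound relative to $\tilde\psi_k$. There we have $e_k=(Dd)_k$ and $(u_k'-\psi_k')e_k=0$.

On $R_k$, we have $|d_k|\le2\alpha_k\le2(2\alpha_k-\mu_k)_+$. Since all $w_l$ lie in $Z$, it follows that $\int_{R_k}|d_k|\,dt\le C\eta^2$. Moreover, the definition of $\operatorname{sat}$ gives
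$$|e_k-(Dd)_k|\le|d_k|,\qquad|(u_k'-\psi_k')e_k|\le d_k^2 .$$

Consequently, the integral in (17) is $O(\lambda\eta^2)=O(E)$. The function $e-(\delta u-\delta u')$ has $L^1$ norm $O(\eta^2)$, and $\chi-(\delta x-\delta x')=O(\eta^2)$. Both $(\chi,e)$ and the difference of the linear trajectories are uniformly $O(\lambda)$. So $Q_0(\chi,e)$ differs from the left side of (16) by $O(\lambda\eta^2)=O(E)$. This proves (b). $\square$

## Appendix D. Proof of Lemma 4

Let $\psi^\xi(t)$ be the value of $\psi$ along $z^\xi$, and let $\gamma_k^\pm(t,\xi)=|\psi_k^\xi(t)-u_k^\pm|$. Fix any $\xi,w\in\mathbb R^n$. Put $d=\psi^{\xi+w}-\psi^\xi$ and
$$\phi(t)=\sum_{k,\pm}\big(|d_k(t)|-\gamma_k^\pm(t,\xi)\big)_+ .$$

For real $a$ and $s$, we have $|a+s|+|a-s|-2|a|=2(|s|-|a|)_+$. Since $\psi^{\xi-w}=\psi^\xi-d+\Delta_w^2\psi$, this implies
$$\big|\Delta_w^2\gamma_k^\pm-2(|d_k|-\gamma_k^\pm)_+\big|\le|\Delta_w^2\psi|.\tag{18}$$
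The input is $u_k=\frac12(\gamma_k^--\gamma_k^++u_k^-+u_k^+)$. Hence $|\Delta_w^2u|\le C(\phi+|\Delta_w^2\psi|)$.

By Taylor's theorem, the second differences of $\psi$ and of the functions $a_k$ are $O(|\Delta_w^2z|+|w|^2)$. All first differences are $O(|w|)$. The product rule for second differences therefore gives
$$\Big|\frac{d}{dt}\Delta_w^2z\Big|\le C\big(|\Delta_w^2z|+|w|^2+\phi\big),\qquad|\Delta_w^2z(T)|\le C|w|^2 .$$
By Gronwall's inequality, $|\Delta_w^2\psi(t)|\le C(|w|^2+\int_t^T\phi)$.

Define $\Gamma_0(\xi)=\int_0^Te^{\alpha t}\sum_{k,\pm}\gamma_k^\pm(t,\xi)\,dt$. By (18), there is a constant $C_2$, independent of $\alpha>0$, such that
$$\Delta_w^2\Gamma_0\ge\int_0^Te^{\alpha t}\Big(2\phi(t)-C_2|w|^2-C_2\int_t^T\phi\Big)dt\ge\Big(2-\frac{C_2}{\alpha}\Big)\int_0^Te^{\alpha t}\phi\,dt-C_2Te^{\alpha T}|w|^2 .$$
With $\alpha=C_2$, we get $\Delta_w^2\Gamma_0\ge\int\phi-C_3|w|^2$ for a constant $C_3$.

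Thus the continuous function $\Gamma_1=\Gamma_0+(C_3+1)|\xi|^2$ satisfies $\Delta_w^2\Gamma_1\ge|w|^2+\int\phi$. In particular, $\Gamma_1-\frac12|\cdot|^2$ is convex. If $\xi$ is the end point of a demonstration, then $\int\phi\ge\kappa(d)$, and Lemma 2 gives $\kappa(Lw)\le C(|w|^2+\kappa(d))$. A large constant multiple of $\Gamma_1$ has all the required properties. $\square$

## Appendix E. Proof of Lemma 5

For each $i$, consider the concave function
$$\varphi_i(\xi)=\Gamma(\xi_i)+\tfrac12\eta^2+v_i^T(\xi-\xi_i)-\Gamma(\xi),$$
where the slope $v_i$ minimizes $\int(\varphi_i)_+\,d\xi$. This integral is finite, coercive and differentiable in $v_i$. Its gradient is $\int_{O_i}(\xi-\xi_i)\,d\xi$, where $O_i=\{\varphi_i\ge0\}$. So $\xi_i$ is the centroid of the convex body $O_i$.

By Minkowski's theorem on centroids, $-(O_i-\xi_i)\subset n(O_i-\xi_i)$. This has two consequences. First, concavity gives $\max\varphi_i\le(n+1)\eta^2/2$. Second, the symmetric body $\Omega_i=O_i-O_i$ lies in $(n+1)(O_i-\xi_i)$. Hence, for $w\in\Omega_i/(n+1)$,
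$$|w|^2\le\Delta_w^2\Gamma(\xi_i)=\eta^2-\varphi_i(\xi_i+w)-\varphi_i(\xi_i-w)\le\eta^2 .\tag{19}$$
In particular, $O_i$ has diameter $O(\eta)$.

Let $\zeta_i\in O_i$ maximize $\varphi_i$. Then $v_i$ is a subgradient of $\Gamma$ at $\zeta_i$, so $v_i=O(1)$. Divide the indices into $O(\eta^{-n})$ classes, within each of which $|v_i-v_j|\le\eta$. It suffices to show that each class has $O(1)$ members.

Let $i$ and $j$ be in the same class. Strong convexity gives $|\zeta_i-\zeta_j|\le\eta$. The affine function $\varphi_i-\varphi_j$ has slope at most $\eta$, and its value at $\zeta_j$ is at most $C\eta^2$. Therefore $\varphi_j\ge-C\eta^2$ on $O_i$. Since $\varphi_j(\xi_j)=\eta^2/2$, concavity yields $O_i-\xi_j\subset C(O_j-\xi_j)$. It follows that
$$\xi_i-\xi_j\in C\Omega_j,\qquad\Omega_i\subset C\Omega_j .$$

Take any $\Omega_j$ of the class as the unit ball of a norm. In this norm, the points of the class lie in a ball of radius $C$. By (19) and the hypothesis, their pairwise distances are at least $\beta/C$. A volume comparison bounds their number by a constant. $\square$

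## Appendix F. Proof of Proposition 1 and Corollary 1

(a) If demonstration $j$ is stored after demonstration $i$, then $\xi_j-\xi_i\notin\mathcal E_i$. By (7), $\mathcal E_i\supset\beta Z_i$ for $\beta=\theta/\sqrt n$. Thus $w=(\xi_j-\xi_i)/\beta$ is not in $Z_i$, and Lemma 4 gives $\Delta_w^2\Gamma(\xi_i)>\eta^2$. Lemma 5 now bounds the number of demonstrations.

(b) Let $x_0$ be covered by demonstration $i$, and let $J'$ be the cost of the demonstration from $x_0$. By Lemma 3, $x_0\in\mathcal F_i(0)$ and $V_i(x_0,0)\le J'+C\eta^3$. The selected demonstration has no larger score. By Lemma 3(a), tracking it until time $T$ costs at most $J'+C\eta^3$.

At a switch, both scores are within $C_1\eta^3$ of the respective remaining costs. Each switch therefore lowers the total cost. The claim about the end point is Lemma 3(a) for the last selected demonstration.

(c) If demonstration $i$ covers $x_0$, then $x_0\in\mathcal F_i(0)$. By Lemma 3(b), selection by simulated cost gives excess at most $CE_i$, and later switches only lower it. So the excess is at most $C\sum_iE_i\mathbf 1_{\mathcal F_i(0)}$.

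On $\mathcal F_i(0)$, we have $|q|\le C\eta$. The component of $q$ along a unit eigenvector of $W_i(0)$ with eigenvalue $\sigma_i$ is at most $C\eta(\sigma_i+\eta)$ in absolute value. Hence $\operatorname{vol}\mathcal F_i(0)\le C\eta^n(\sigma_i+\eta)$, and
$$E_i\operatorname{vol}\mathcal F_i(0)\le C\eta^{n+4}.$$
Summing over the $O(\eta^{-n})$ demonstrations proves (c).

Finally, let $C\eta^3=\varepsilon$. By (b), every counterexample is uncovered. Each run of Algorithm 1 is thus an initial part of a run of Algorithm 2, and Corollary 1 follows from (a). $\square$

## Appendix G. Proof of Propositions 2 and 3

**1. The family $\mathcal G_\varepsilon$.** Fix the following objects:

- a smooth convex $\gamma:\mathbb R\to\mathbb R$ that vanishes on $(-\infty,\frac12]$ and has $\gamma'(\frac34)\ge\frac12$;
- a smooth $\varphi$ supported in the open unit ball, with $\varphi(w)=w_1$ for $|w|\le\frac12$;
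- a constant $c_0\in(0,\frac12)$ with $c_0\sup\|\nabla^2\varphi\|\le\frac12$.

Define $d$ by $c_0^2d^3=8\varepsilon$. Choose $M\ge cd^{-n}$ disjoint closed balls $\mathcal B_j\subset I$ of radius $d$, with centres $\zeta_j$. For $s\in\{\pm1\}^M$, let
$$\Phi_s(\xi)=\frac d2|\xi|^2+\sum_k\gamma(\xi_k)+c_0d^3\sum_js_j\,\varphi\Big(\frac{\xi-\zeta_j}{d}\Big),\qquad g_s=\Phi_s-\tfrac12|\cdot|^2 .$$
The family $\mathcal G_\varepsilon$ consists of the functions $g_s$. Their derivatives up to order three are bounded on bounded sets, uniformly in $\varepsilon$. Moreover, $\nabla^2\Phi_s\ge\frac d2I_n$.

A trajectory from $x_0$ to $\xi$ costs at least $\frac12|x_0|^2-x_0^T\xi+\Phi_s(\xi)$, with equality for constant input. The optimal end point is therefore the unique solution of $\nabla\Phi_s(\xi)=x_0$.

The gradient is a bijection of $\mathbb R^n$ both without bumps and with only the $j$-th bump, and these two maps agree outside $\mathcal B_j$. Hence $\nabla\Phi_s$ maps $\mathcal B_j$ onto $d\mathcal B_j$. So the demonstration from $x_0\in d\mathcal B_j$ depends only on $s_j$, and the other demonstrations do not depend on $s$. All demonstrations end in $[0,\frac34]^n$, so their inputs lie in $[-\frac34,\frac34]^n$.

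From the test state $x^j=d\zeta_j$, the optimal end point is $\zeta_j-s_jc_0d\,e_1$, where $e_1$ is the first unit vector. By strong convexity, every trajectory from $x^j$ satisfies
$$s_j\,e_1^T\big(x(1)-\zeta_j\big)\ge0\quad\Longrightarrow\quad\text{excess}\ \ge\ \tfrac d4(c_0d)^2=2\varepsilon .\tag{20}$$

**2. Proposition 2.** An adversary fixes at most one sign per round. A chosen trajectory or a requested demonstration ends in at most one ball, and only the sign of that ball is needed to answer.

If a controller is submitted, the adversary takes an index $j$ whose sign is still free. By (20), it can fix $s_j$ so that $x^j$ is a counterexample, whatever the other signs are. It then returns the demonstration from $x^j$.

After fewer than $M$ rounds, some sign is still free, and the same choice defeats the final controller. $\square$

**3. Proposition 3.** We use Warren's theorem in the following form [20, 21]: $r$ polynomials of degree at most $\delta$ in $v\le r$ real variables have at most $(8e\delta r/v)^v$ sign patterns.

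The dynamics and the feedback laws are affine, so each law acts between two consecutive instants by an affine map. Take as variables the coefficients of these maps and of the quadratic polynomials. There are $O(N)$ of them.

Fix a test state $x^j$ and one of the at most $N^k$ sequences of selected laws. Then each quantity inspected by the selection procedure is a polynomial of degree at most $2k+1$ in the variables. The same holds for $e_1^T(x(1)-\zeta_j)$. Altogether there are $O(MN^{k+2})$ such polynomials. Their signs determine the selected laws, and hence the actual sign of $e_1^T(x(1)-\zeta_j)$ for every $j$.

Controllers of size at most $N$ thus realize at most $\exp(CN\log(MN))$ sign vectors. By (20), a controller with excess at most $\varepsilon$ for $g_s$ must realize $-s$. If all $2^M$ vectors are realized, then $N\ge cM/\log M$. $\square$

## Appendix H. Proof of Proposition 4

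The optimal cost is zero. At time $\tau$, the optimal trajectory from $x$ is at the point $\Xi(x)$ with $\Xi_k(x)=x_k/(1-\tau x_k)$.

On at least half of $I$, the controller has cost at most $2\varepsilon$. For these initial states, Gronwall's inequality shows that its state at time $\tau$ is within $\delta=C\sqrt\varepsilon$ of $\Xi(x)$. That state is one of $N$ affine functions of $x$. It therefore suffices to prove that, for every map $\Phi(x)=\Xi(x)-Mx-a$,
$$\operatorname{vol}\{x\in I:|\Phi(x)|\le\delta\}\le C\delta^{n/2}\log^n(1/\delta).\tag{21}$$

Let $y_k=(1-\tau x_k)^{-2}$, which is a smooth change of variables on $I$. The determinant $\det\Phi'=\det(\operatorname{diag}(y)-M)$ is affine in each $y_k$, and the coefficient of $y_1\cdots y_n$ is one.

On a bounded interval, $\int|\alpha y+\beta|^{s-1}dy\le(C/s)|\alpha|^{s-1}$ for $0<s<1$ and $\alpha\neq0$. Integrating over one variable at a time gives
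$$\int_I|\det\Phi'|^{s-1}dx\le(C/s)^n .$$
Put $\rho=\delta^{n/2}$ and $s=1/\log(1/\rho)$. By Markov's inequality, the set where $|\det\Phi'|\le\rho$ has volume at most $C\rho\log^n(1/\rho)$.

After clearing denominators, the equation $\Phi(x)=v$ is a system of $n$ equations of degree at most two. By Bézout's theorem, it has at most $2^n$ nonsingular solutions. By the area formula, the set where $|\Phi|\le\delta$ and $|\det\Phi'|>\rho$ has volume at most $C\delta^n/\rho=C\rho$. Adding the two bounds proves (21). $\square$
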